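# A Critical Growth Rate of the Input Gain for PID-Type Performance with Noisy Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qu and Zhao (2025) showed that extended PID and PD controllers globally stabilize nonaffine stochastic systems of any relative degree $n$, with no upper bound on the input gain. Their controllers read the output and its first $n-1$ derivatives exactly. This paper asks what feedback can do when the output and $q\le n-1$ derivatives are observed in white noise. The plants are multivariable, Lipschitz in the state and strongly monotone in the input, with an unknown input gain of at most $R\exp(|u|^\gamma)$. The goal is the estimate that exact PD control delivers: the mean square peak error over unit time windows is at most a constant plus an exponentially decaying multiple of the squared initial error. We prove that the critical exponent for this goal is $\gamma^*=2/(2(n-q)-1)$. If $\gamma<\gamma^*$, one pulse-modulated extended PD controller, with unrestricted input bandwidth, achieves it for the whole class. If $\gamma>\gamma^*$, no causal feedback does. The case $\gamma=\gamma^*$ is left open. If the gain is unrestricted and the drift has a positive Lipschitz bound, no causal feedback even keeps every plant bounded in mean square, however weak the sensor noise.

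## 1 Introduction

PID control dominates industrial practice because it needs very little knowledge of the plant [1]. Over the last decade this robustness has been given a mathematical basis. Global regulation was proved for second order uncertain systems in [2], and the theory was extended to higher relative degree in [3] and to nonaffine systems in [4]. Exact gain regions are now known for several classes of low order [6, 7].

Qu and Zhao [5] treated multivariable nonaffine systems of arbitrary relative degree, driven by noise that need not vanish at the setpoint. A notable feature of their stability theorems is that the input gain $\partial f/\partial u$ needs only a lower bound. The actuator may be unknown and arbitrarily steep. In exchange, the controller must know the output and its first $n-1$ derivatives without error.

Real sensors are noisy, and the effect of measurement noise on this theory was raised as an open direction in [8]. The implementations by observers or finite differences known to us [3, 9] use an upper bound on the input gain. Semiglobal designs [10] do not settle the matter, since Brownian disturbances can push the state out of any bounded design region. We therefore ask: *how much actuator uncertainty can feedback tolerate with noisy sensors, and how does the answer depend on the number of measured derivatives?*

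We study the plants of [5] with input gain at most $R\exp(|u|^\gamma)$, observed through the output and $q$ derivatives in white noise. The required performance is the estimate of [5, Theorem 2], applied to the peak error over unit time windows. It is achievable for the whole class when $\gamma$ is below

$$\gamma^*=\frac{2}{2(n-q)-1},$$

and impossible when $\gamma$ is above it. The negative result covers nonlinear, adaptive, randomized and infinite-dimensional laws. The positive result uses an extended PD command delivered by short input pulses, so it assumes no limit on input bandwidth. Polynomially growing gains thus need no derivative sensor, while exponentially growing gains need all $n-1$ of them.

The exponent has a simple explanation. Removing an error of size $X$ may require inputs of size $X$, whose effect is uncertain by a factor $\exp(X^\gamma)$. To avoid a large overshoot, their duration must be increased from the safe side, which takes about $X^\gamma$ doublings. A change of size $X$ in the last state takes time $X^{-\gamma^*}$ to become visible. The doublings therefore fit into a bounded time when $\gamma<\gamma^*$.

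The question belongs to the study of the maximum capability of feedback initiated by Guo [12, 13]; see [14] for recent work with an unknown input gain. Those results concern discrete time. In continuous time, the classical obstruction to output feedback is superlinear growth in unmeasured states [11]. Here the plant is globally Lipschitz in the state, and the obstruction comes from the actuator. To our knowledge, no sharp limit of this kind was known.

Several of our tools are classical: doubling search, smoothing by dither [15], cutting methods for monotone problems [16, 17], and lower bounds by change of measure [18, 19].

Section 2 formulates the problem. Section 3 presents the controller, and Section 4 the impossibility theorems. Section 5 contains the proofs, Section 6 an example, and Section 7 concluding remarks. Auxiliary lemmas are in the Appendix.

## 2 Mathematical Formulation

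### 2.1 Notations

We write $|\cdot|$ and $|\cdot|_\infty$ for the Euclidean and maximum norms, and $\|\cdot\|$ and $\|\cdot\|_{\rm HS}$ for the operator and Hilbert–Schmidt norms. The $i$th coordinate of $v\in\mathbb R^d$ is $v^i$. For a random vector, $\|X\|_p=(\mathbf E|X|^p)^{1/p}$. The oscillation of a function on an interval is denoted by $\operatorname{osc}$.

Let $\Delta_hF(t)=F(t+h)-F(t)$. For $F\in C^j$,

$$h^{-j}\Delta_h^jF(t)=\int_{[0,1]^j}F^{(j)}\big(t+h(s_1+\dots+s_j)\big)\,ds,\tag{1}$$

which is an average of $F^{(j)}$ over $[t,t+jh]$.

### 2.2 The Control System

As in [5], the plant is

$$dx_i=x_{i+1}\,dt\quad(1\le i<n),\qquad dx_n=f(x;u)\,dt+g(x)\,dB,\tag{2}$$

where $x_i,u\in\mathbb R^d$ and $B$ is a standard Brownian motion in $\mathbb R^m$. The output $x_1$ should track a setpoint $y^*$. Put $z^*=(y^*,0,\dots,0)$.

Fix $0\le q\le n-1$ and $r>0$. The controller observes only

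$$dY_i=(x_i-z_i^*)\,dt+r\,dW_i,\qquad Y_i(0)=0,\qquad 1\le i\le q+1,\tag{3}$$

where the $W_i$ are standard Brownian motions in $\mathbb R^d$, independent of each other and of $B$. Thus $q=0$ is pure output feedback. We set

$$\nu=n-q,\qquad \gamma^*=\frac{2}{2\nu-1}.$$

**Definition 1.** A *feedback law* is a progressively measurable functional $u(t)=\mathcal U(t,Y|_{[0,t]},\xi)$, where $\xi$ is a random seed independent of the noises. A *solution* is a weak solution of the closed loop on $[0,\infty)$ whose input is almost surely bounded on bounded intervals. It is *bounded in mean square* if $\sup_t\mathbf E[|x(t)|^2+|u(t)|^2]<\infty$.

**Definition 2.** The closed loop satisfies the *peak estimate* with positive constants $C_1,C_2,\lambda$ if, from every initial state, it has a solution such that for all $t\ge0$

$$\mathbf E\sup_{t\le s\le t+1}|x(s)-z^*|^2\le C_1|x(0)-z^*|^2e^{-\lambda t}+C_2\big[|f(z^*;0)|^2+\|g(z^*)\|_{\rm HS}^2+r^2\big].\tag{4}$$

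### 2.3 Assumptions

The function $f$ is continuous, and continuously differentiable in $u$. The first two assumptions are those of [5].

**Assumption 1.** For all $x,x',u$,
$$|f(x;u)-f(x';u)|\le L|x-x'|,\qquad \|g(x)-g(x')\|_{\rm HS}\le M|x-x'|.$$

**Assumption 2.** The symmetric part of $\partial f/\partial u$ is everywhere at least $I_d$.

**Assumption 3.** For given $R\ge1$ and $\gamma>0$,
$$\Big\|\frac{\partial f}{\partial u}(z^*;u)\Big\|\le R\exp(|u|^\gamma),\qquad u\in\mathbb R^d.$$

Let $\mathcal F(L,M,R,\gamma)$ be the class of plants satisfying Assumptions 1–3.

**Remark 1.** With exact measurements, [5, Theorem 2] gives (4), with $r=0$ and without the supremum, under Assumptions 1–2 alone. The supremum can be inserted by applying the Burkholder–Davis–Gundy (BDG) inequality to the same Lyapunov function. So (4) asks for the performance of ideal extended PD control.

## 3 Controller Design and Global Mean Square Stability

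We describe the design for $z^*=0$ and $r=1$. The general case follows by translation and scaling. Put
$$\phi(u)=f(0;u)-f(0;0),\qquad b=|f(0;0)|+\|g(0)\|_{\rm HS}.$$
Then

$$x_n(t)=x_n(0)+J(t)+\mu(t),\qquad J(t)=\int_0^t\phi(u)\,ds,\tag{5}$$

where $\mu(t)=\int_0^t[f(x;u)-\phi(u)]\,ds+\int_0^tg(x)\,dB$. The two integrands in $\mu$ are bounded by $L|x|+b$ and $M|x|+b$. We call $J$ the *impulse* of the actuator.

The key fact is that the unknown actuator can be made to deliver a requested impulse.

**Proposition 1.** Let $\gamma<\gamma^*$ and $\epsilon,T\in(0,1]$. There are a constant $X_0\ge1$ and a feedback routine on $[0,T]$, depending on a request $w\in\mathbb R^d$, with the following property. Put
$$X=\max\{X_0,|w|\},\qquad \rho=X+|x(0)|+b.$$
For every plant in $\mathcal F(L,M,R,\gamma)$, every $x(0)$ and every $w$, we have $|u|\le3\sqrt d\,X^2$ and

$$\|J(T)-w\|_4\le\epsilon\rho,\qquad \Big\|\sup_{t\le T}|J(t)|\Big\|_4\le5X+\epsilon\rho.\tag{6}$$

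Neither $X_0$ nor the routine depends on the plant or on $x(0)$.

Now fix a decay rate $\lambda>0$ and define $c_1,\dots,c_n$ by $\sum_ic_iz^{i-1}=(z+2\lambda)^{n-1}$. Choose a period $T\le1$ and let $t_k=kT$. In each period the controller does two things.

1. In the first half it sets $u=0$ and computes
$$w_k=-\sum_{i=1}^nc_i\,h_0^{-i}\Delta_{h_0}^iY_1(t_k),\qquad h_0=\frac{T}{2n}.\tag{7}$$
2. In the second half it runs the routine of Proposition 1 with request $w_k$, accuracy $\epsilon=\sqrt T$ and duration $T/2$.

By (1), $w_k/T$ is a finite-difference version of the extended PD signal $\sum_ik_ie^{(i-1)}$, where $e=y^*-x_1$ and $k_i=c_i/T$.

**Theorem 1.** Let $\gamma<\gamma^*$ and $\lambda,\varepsilon,r_0>0$. There are constants $C_1,C_2$ and, for each $r\in(0,r_0]$, a controller of the above form such that the following holds for every plant in $\mathcal F(L,M,R,\gamma)$. From every initial state, the closed loop has a strong solution that is bounded in mean square, satisfies (4), and obeys

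$$\limsup_{t\to\infty}\mathbf E|x(t)-z^*|^2\le\varepsilon\big[|f(z^*;0)|^2+\|g(z^*)\|_{\rm HS}^2\big]+C_2r^2.\tag{8}$$

**Remark 2.** The polynomial growth condition of [5, Proposition 3] implies Assumption 3 for every $\gamma>0$, with a suitable $R$. Those plants can therefore be controlled from the noisy output alone, for every $n$ and $d$. By (8), the effect of process noise can still be made arbitrarily small, at the price of a larger constant in front of $r^2$.

**Remark 3.** The controller has no integral term, so $f(z^*;0)$ enters the bound, as it does in [5, Theorem 2]. Its shortest pulses are very short when the error is large. Theorem 1 identifies what feedback can achieve and makes no claim for rate-limited actuators.

## 4 Limitations of Feedback

The exponent in Theorem 1 cannot be improved by any design.

**Theorem 2.** Let $\gamma>\gamma^*$, $r>0$, $R\ge1$ and $L,M\ge0$. For every feedback law there is a smooth plant in $\mathcal F(L,M,R,\gamma)$ for which (4) fails for every choice of $C_1,C_2,\lambda$. For the same plant, (4) also fails when its left side is replaced by $\mathbf E[|x(t)-z^*|^2+|u(t)|^2]$.

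The constants are allowed to depend on the plant here, whereas in Theorem 1 they are uniform. Together the two theorems count the derivative sensors that are needed.

**Corollary 1.** Let $r>0$ and $0\le q\le n-1$. Some feedback law achieves (4) on all of $\mathcal F(L,M,R,\gamma)$ if $q>n-\frac12-\frac1\gamma$, and none does if $q<n-\frac12-\frac1\gamma$. In particular, for $2/3<\gamma<2$, such a law exists exactly when $q=n-1$.

Theorem 2 does not exclude boundedness with a superlinear overshoot. For the full class of [5], boundedness itself is lost.

**Theorem 3.** Let $L>0$, $r>0$ and $0\le q\le n-1$. For every feedback law and every initial state, there is a smooth plant satisfying Assumptions 1–2, with constant nonzero diffusion, whose closed loop has no solution bounded in mean square.

**Remark 4.** This holds even when every state is measured and $r$ is arbitrarily small. The absence of an upper gain bound in [5] thus depends on exact measurement.

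## 5 Proof of the Main Results

We translate the state so that $z^*=0$.

### Proof of Proposition 1

Constants $C$ may depend on $n,q,d,L,M,R,\gamma,\epsilon,T$, but not on $X$, $x(0)$ or the plant. We enlarge $X_0$ finitely many times without comment.

Choose $\kappa\in(0,1)$ with $\beta:=\kappa+(1+\kappa)\gamma<\gamma^*$. Put
$$\delta=\tfrac12\min\{\kappa/2,\,1-\beta/\gamma^*\},\qquad \tau=X^{-\kappa},\qquad U=2\sqrt d\,X^{1+\kappa},$$
$$N=\Big\lceil\log_2\big(R(U+1)e^{(U+1)^\gamma}\big)\Big\rceil,\qquad h=\frac{\tau}{N+1}.$$
Then $|\phi(u)|\le2^N$ for $|u|\le U+1$. Also $N\le CX^{(1+\kappa)\gamma}$ and $h^{-1}\le CX^\beta$.

*Step 1. Pulses and readings.* Let $\pi$ and $\bar\phi$ be the density and the smoothed map of Lemma 2. Choose a Borel map $\zeta:\mathbb R\to\{|z|\le1/2\}$ of period one whose distribution on $[0,1)$ has density $\pi$.

For $|v|\le U$, a *pulse at $v$ of width $\theta\le\tau$* is the input
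$$u=v+\zeta(2^Nt/\theta),\qquad 0\le t<\theta.$$
Its impulse is exactly $\theta\bar\phi(v)$. One period of $\zeta$ contributes at most $\theta2^{-N}\cdot2^N\le1$. Hence each partial impulse is within distance one of the segment $[0,\theta\bar\phi(v)]$. All inputs satisfy $|u|\le U+1\le3\sqrt d\,X^2$.

A *trial* is a pulse with a rest ($u=0$) of length $\nu h$ on each side. Its *reading* is the value of $h^{-\nu}\Delta_h^\nu Y_{q+1}$ on the second rest minus its value on the first. The $\nu$th derivative of $Y_{q+1}-W_{q+1}$ is $x_n$. By (1) and (5), the reading differs from the impulse of the pulse by at most

$$\operatorname{osc}_{\rm trial}\mu+|\Theta|,\tag{9}$$

where $\Theta$ is the same difference formed from $W_{q+1}$. It is Gaussian, with $\|\Theta\|_p\le C_ph^{1/2-\nu}$.

*Step 2. Probes and the routine.* Write $\Psi=\tau\bar\phi$. A *probe at $v$ with threshold $a\ge1$* runs trials of widths $2^{-i}\tau$ for $i=N,N-1,\dots,0$. It stops at the first reading of norm at least $a$, or at $i=0$. It returns $\widehat\Psi$, defined as $2^i$ times the last reading. Each probe occupies a fixed slot of length $(2\nu+2)\tau$, with $u=0$ in the unused part.

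Put
$$G=\Psi-w/2,\qquad \epsilon_1=\epsilon/10,\qquad a=X^{1-\delta/4},\qquad \ell_0=4X^{1+\kappa}.$$
The cube $\mathcal B_0=[-\ell_0/2,\ell_0/2]^d$ lies in $\{|v|\le U\}$. By Lemma 2, $G$ is monotone and has a zero of norm at most $|w|/(2\tau)+eR\le\ell_0/4$. The same lemma gives

$$\|\nabla G\|\le P\,(|G|+\epsilon_1X)\quad\text{on }\mathcal B_0,\qquad P=CUN^{d+1}.\tag{10}$$

Run the search of Lemma 3 on $\mathcal B_0$, with $\eta$ as defined there and $\delta_0=\eta/(12\sqrt d\,P)$. Answer a query at $v$ by a probe with threshold $a$, and put $\widehat G=\widehat\Psi-w/2$. Accept if $|\widehat G|\le\epsilon_1X$, and otherwise return $\widehat G/|\widehat G|$. The search uses at most $Q=\lceil C(\log X)^d\rceil$ probes.

If a point is accepted, run one final probe there with threshold $X$. Otherwise do nothing more. The $Q+1$ slots fit into $[0,T]$, since $Q\tau\to0$ as $X\to\infty$.

*Step 3. Bounds valid on every path.* Let $\mathcal E$ be the maximum of (9) over all scheduled trials, used or not.

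Consider a probe with threshold $a'$. Its first pulse has impulse at most one. Each later pulse is twice a pulse whose reading was below $a'$. The last impulse is therefore at most $2(a'+\mathcal E)$, and the probe never moves $J$ by more than $4(a'+\mathcal E)+1$. Since $Qa/X\to0$,

$$\sup_{t\le T}|J(t)|\le5X+4(Q+1)\mathcal E.\tag{11}$$

There are at most $X^2$ scheduled trials, each of length at most $(2\nu+1)\tau$. Moreover,
$$\tau^{1/2}\le X^{-2\delta},\qquad h^{1/2-\nu}\le CX^{\beta/\gamma^*}\le CX^{1-2\delta}.$$
Take $p=2/\delta\ge4$ and $x^*=\sup_{t\le T}|x(t)|$. Lemma 1 and (11) give
$$\|\mathcal E\|_p\le X^{2/p}\,CX^{-2\delta}\big(\|x^*\|_p+b+X\big)\le CX^{-\delta}\big(\rho+Q\|\mathcal E\|_p\big).$$
These norms are finite because $u$ is bounded. Since $QX^{-\delta}\to0$, we conclude that

$$\|\mathcal E\|_4\le CX^{-\delta}\rho.\tag{12}$$

With (11), this proves the second estimate in (6).

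*Step 4. Accuracy.* Suppose first that $\mathcal E\le X^{1-\delta/2}=\eta_1a$, where $\eta_1=X^{-\delta/4}$.

If a search probe stops at index $i$ with a reading of norm at least $a$, then $2^{-i}|\Psi|\ge a/2$. Its error is then at most $2^i\eta_1a\le2\eta_1|\Psi|$. If it stops at $i=0$, its error is at most $\eta_1a$. In both cases
$$|\widehat G-G|\le2\eta_1(|G|+X).$$
Consequently, acceptance implies $|G|\le2\epsilon_1X$. Rejection implies $|G|\ge\epsilon_1X/2$, and that the returned vector is within $\eta$ of $G/|G|$.

Let $v$ be rejected, and let $v'\in\mathcal B_0$ satisfy $|v'-v|_\infty\le\delta_0$. By (10) and Gronwall's inequality,
$$|G(v')-G(v)|\le3|G(v)|\big(e^{P|v'-v|}-1\big)\le\tfrac\eta2|G(v)|.$$
Thus $G(v')\ne0$, and the two directions differ by at most $\eta$. The hypotheses of Lemma 3 hold, so some point is accepted.

At that point $|\Psi|\le0.7X$. The final probe therefore fires all its pulses and delivers $(2-2^{-N})\Psi$. Each search probe contributes a net impulse of at most $8a$. Hence
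$$|J(T)-w|\le4\epsilon_1X+1+8Qa\le\epsilon X/2.$$

If instead $\mathcal E>X^{1-\delta/2}$, then (11) gives $|J(T)-w|\le CX^{\delta/2}\mathcal E$. By (12), the $L^4$ norm of this bound is at most $CX^{-\delta/2}\rho\le\epsilon\rho/2$. Adding the two cases proves (6). ∎

### Proof of Theorem 1

*Step 1. Normalization.* Divide $x,u,Y$ by $r$. This preserves Assumptions 1–2, makes the sensor intensity one, and divides $b$ by $r$. Fix $\gamma'\in(\gamma,\gamma^*)$. The new input gain is at most $R\exp(r_0^\gamma|u|^\gamma)\le R'\exp(|u|^{\gamma'})$, with $R'$ independent of $r$. So it suffices to treat $r=1$.

In each period the controller makes finitely many decisions, between which $u$ is a known bounded function. Assumption 1 then gives a global strong solution.

*Step 2. One period.* Below, $C$ is independent of $T$ and $C_T$ may depend on it. Neither depends on the plant.

Put $s=\sum_ic_ix_i$ and $y=(x_1,\dots,x_{n-1})$. Then $\dot y=A_0y+(0,\dots,0,s)$, where the only eigenvalue of $A_0$ is $-2\lambda$. In the norm $|y|_*=\sup_{t\ge0}e^{\lambda t}|e^{A_0t}y|$, the matrix $e^{A_0t}$ contracts by the factor $e^{-\lambda t}$. Define
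$$S_k=\|s(t_k)\|_4,\qquad Z_k=\big\||y(t_k)|_*\big\|_4,\qquad \Xi_k=\sqrt T\,(S_k+Z_k+b),$$
with $Z_k=0$ if $n=1$.

During the first half of the period, $J$ is constant. Lemma 1, (1) and (7) give
$$\|w_k+s(t_k)\|_4\le C\Xi_k+C_T.$$
Apply Proposition 1 conditionally on the past at mid-period. With suprema taken over $[t_k,t_{k+1}]$, we obtain
$$\|J(t_{k+1})-J(t_k)+s(t_k)\|_4\le C\Xi_k+C_T,$$
$$\big\|\sup|J-J(t_k)|\big\|_4\le5S_k+C\Xi_k+C_T.$$
Lemma 1, used on each half, then yields

$$\big\|\sup|x|\big\|_4\le C\big(S_k+Z_k+\sqrt T\,b\big)+C_T.\tag{13}$$

Since $d(s-J)=\sum_{i<n}c_ix_{i+1}\,dt+d\mu$, the oscillation of $s-J$ over the period has $L^4$ norm at most $C\Xi_k+C_T$. In particular $\|\sup|s|\|_4\le6S_k+C\Xi_k+C_T$. Using variation of constants for $y$, we find $C_0$, independent of $T$, such that

$$\begin{aligned}S_{k+1}&\le C_0\sqrt T\,(S_k+Z_k+b)+C_T,\\ Z_{k+1}&\le e^{-\lambda T}Z_k+C_0TS_k+C_0T^{3/2}(Z_k+b)+C_T.\end{aligned}\tag{14}$$

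*Step 3. Iteration.* Let $V_k=Z_k+2C_0TS_k$. For small $T$, (14) implies
$$\begin{aligned}V_{k+1}&\le(e^{-\lambda T}+CT^{3/2})Z_k+\big(\tfrac12+C_0\sqrt T\big)2C_0TS_k+CT^{3/2}b+C_T\\&\le e^{-\lambda T/2}V_k+CT^{3/2}b+C_T.\end{aligned}$$
A unit window meets at most $2+1/T$ periods. By (13),
$$\Big\|\sup_{[t,t+1]}|x|\Big\|_4\le C_T\big(|x(0)|e^{-\lambda t/2}+b+1\big),$$
which gives (4).

The recursion also gives $\limsup Z_k\le C\sqrt T\,b+C_T$. The first line of (14) gives the same bound for $\limsup S_k$. Then (13) proves (8), once $T$ is small enough.

Finally, $|u|\le3\sqrt d\,(X_0+|w_k|)^2$ in the $k$th period, and $\sup_k\|w_k\|_4<\infty$. Hence $\sup_t\mathbf E|u(t)|^2<\infty$. ∎

### Proofs of Theorems 2 and 3

Fix the feedback law and constants $L_0\ge0$, $\sigma>0$. A *test plant* $\omega$ has the form
$$f(x;u)=L_0x_n+u+\omega(u^1)e_1,\qquad g(x)\,dB=\sigma e_1\,dB^1,$$
where $e_1$ is the first unit vector and $\omega$ is smooth, nondecreasing and zero on $(-\infty,0]$. It satisfies Assumptions 1–2 with $L=L_0$ and $M=0$. Its input gain is $1+\omega'(u^1)$.

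Given the initial state, the state of a test plant is a causal functional $x^\omega$ of the path $(Y,B,\xi)$. It is obtained by solving a linear integral equation. Let $\mathbf P^\omega$ be the law of that path for a closed-loop solution.

Fix a smooth function $\chi$ that vanishes on $(-\infty,0]$, is positive on $(0,\infty)$, and satisfies $0\le\chi'\le1$ and $\chi(s)\ge s-1$. For $U>0$ put
$$D_U(t)=\int_0^t\chi(u^1(s)-U)\,ds.$$
The next result shows that a controller which uses inputs above $U$ can be forced into a large overshoot.

**Proposition 2.** Let $T\ge1$ and $U,a,p>0$. Let $N\ge2$ be an integer and $H=N^{\nu-1/2}$. Suppose that, for a given initial state,

$$\mathbf P^\omega\Big(D_U(T)\ge a,\ \sup_{t\le T}|x^\omega(t)|\le H/2\Big)\ge p.\tag{15}$$

Then there is $A\in(0,H^N/a]$ such that $\omega^+=\omega+A\chi(\cdot-U)$ either has no solution or has the following property. For some $\bar U>U$, every solution of every test plant that agrees with $\omega^+$ on $(-\infty,\bar U]$ satisfies

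$$\min\Big\{\mathbf E\sup_{t\le T}|x(t)|^2,\ \ 1+\sup_{t\le T}\mathbf E\big[|x(t)|^2+|u(t)|^2\big]\Big\}\ge c\,p^4H^2.\tag{16}$$

Here $c>0$ depends only on $n,L_0,\sigma,r,T$.

*Proof.* For $0\le j\le N$, let $s_j$ be the first time that $D_U$ reaches $aH^{-j}$. Then $s_N\le\dots\le s_0$. For $1\le j\le N$ define
$$E_j=\Big\{s_{j-1}\le T,\ \ s_{j-1}-s_j\le2T/N,\ \ \sup_{t\le s_{j-1}}|x^\omega(t)|\le H/2\Big\}.$$
On the event in (15), the $N$ gaps $s_{j-1}-s_j$ sum to at most $T$. So at least half of the $E_j$ occur, and $\mathbf P^\omega(E_j)\ge p/2$ for some $j$.

Fix this $j$ and take $A=H^j/a$. On $E_j$ we have $AD_U(s_j)=1$ and $AD_U(s_{j-1})=H$.

Along a fixed path the two plants receive the same input. Their difference $\tilde x=x^{\omega^+}-x^\omega$ satisfies
$$\tilde x_n(t)=e_1\int_0^te^{L_0(t-s)}A\,dD_U(s),$$
and $\tilde x_i$ is the $(n-i)$-fold integral of $\tilde x_n$. For a measured component, $n-i\ge\nu-1$. Thus on $E_j$, for $t\le s_{j-1}$ and $i\le q+1$,
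$$|\tilde x_i(t)|\le C+CHN^{1-\nu}\,\mathbf 1_{\{t\ge s_j\}}.$$
It follows that
$$\sum_{i\le q+1}\int_0^{s_{j-1}}|\tilde x_i|^2dt\le C+CH^2N^{1-2\nu}\le C',$$
with $C'$ independent of $N$. Lemma 4 gives $\mathbf P^{\omega^+}(E_j)\ge c_1p^2$. On $E_j$ we also have

$$\sup_{t\le T}|x^{\omega^+}(t)|\ge H/2,\qquad \int_0^T\omega^+(u^1)\,dt\ge H.\tag{17}$$

Since $u$ is locally bounded, we can choose $\bar U>U$ so that
$$E=E_j\cap\{u^1\le\bar U\text{ a.e. on }[0,T]\}$$
has $\mathbf P^{\omega^+}$-probability at least $c_1p^2/2$.

Let $\hat\omega$ agree with $\omega^+$ on $(-\infty,\bar U]$. On $E$ the two states coincide up to time $T$, and (17) holds for $\hat\omega$. Lemma 4 with $S=1$ gives $\mathbf P^{\hat\omega}(E)\ge c_2p^4$. The first bound in (16) follows at once. The second follows by taking mean squares in the identity
$$\int_0^T\hat\omega(u^1)\,dt=x_n^1(T)-x_n^1(0)-\int_0^T(u^1+L_0x_n^1)\,dt-\sigma B^1(T).\qquad∎$$

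**Proof of Theorem 2.** Take $L_0=0$ and $\beta\in(\gamma^*,\gamma)$. Suppose that every test plant in the class satisfies one of the two estimates in the theorem, with its own constants.

We construct test plants $\omega_k$ in the class, each with bounded derivative, starting from $\omega_0=0$ and $\bar U_0=0$. Given $\omega=\omega_{k-1}$, let $K=1+\sup\omega'$. Start from $x_n(0)=-Xe_1$, with the other components zero.

Either estimate provides $T\ge1$ such that $\mathbf E|x(T)|^2\le X^2/100$ for all large $X$. Either also gives $\mathbf E\sup_{t\le T}|x|^2\le CX^2$; for the second estimate this follows from $|f|\le K|u|$. Put
$$U=\frac{X}{4KT},\qquad N=\lceil X^\beta\rceil,\qquad H=N^{\nu-1/2}\ge X^{\beta/\gamma^*}.$$

For large $X$, Chebyshev's inequality shows that with probability at least $1/2$,
$$|x(T)|\le X/4,\qquad |\sigma B^1(T)|\le X/4,\qquad \sup_{t\le T}|x|\le H/2.$$
On this event,
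$$\frac X2\le\int_0^T\big(u^1+\omega(u^1)\big)dt\le K\big(D_U(T)+T(U+1)\big).$$
Hence $D_U(T)\ge X/(4K)-T\ge1$. So (15) holds with $a=1$ and $p=1/2$.

The constant $c$ in (16) does not depend on $X$. Since $\gamma^*<\beta<\gamma$, we can choose $X=X_k$ so large that
$$U>\bar U_{k-1}+1,\qquad K+H^N\le\exp(U^\gamma),\qquad cH^2/16\ge kT(1+X^2).$$
Let $\omega_k=\omega^+$ and $\bar U_k=\bar U$ be given by Proposition 2, and put $T_k=T$. The gain changes only where $u^1>U$, and there it is at most $K+H^N$. Thus $\omega_k$ stays in the class.

The limit $\omega_\infty$ agrees with $\omega_k$ on $(-\infty,\bar U_k]$, and $\bar U_k\to\infty$. So it is a smooth test plant in the class. From the $k$th initial state, both quantities in (16) are at least $kT_k(1+X_k^2)$. But either estimate for $\omega_\infty$ would bound one of them by $CT_k(1+X_k^2)$, with $C$ independent of $k$. This is a contradiction. ∎

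**Proof of Theorem 3.** Take $L_0=L$. Suppose that every test plant has a solution bounded in mean square from the given initial state. Start again from $\omega_0=0$ and $\bar U_0=0$. Given $\omega_{k-1}$, put $U=\bar U_{k-1}+1$.

Assume that $D_U\equiv0$ almost surely. Then $u^1\le U$ almost everywhere, so
$$e^{-Lt}x_n^1(t)\le x_n^1(0)+\frac{U+\omega_{k-1}(U)}{L}+\sigma\int_0^te^{-Ls}dB^1(s).$$
For $t\ge1$, the right side is below $-1$ with probability bounded away from zero. This contradicts mean square boundedness.

Hence $\mathbf P^{\omega_{k-1}}(D_U(T)\ge a)\ge2p$ for some $T\ge1$ and $a,p>0$. For all large $N$, (15) then holds and $cp^4H^2\ge k$. Proposition 2 supplies $\omega_k$ and $\bar U_k$.

The limit is a smooth test plant. By (16), each of its solutions satisfies $1+\sup_t\mathbf E[|x|^2+|u|^2]\ge k$ for every $k$, a contradiction. ∎

## 6 An Example

The third order example of [5] has drift
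$$f=a\sin x_1+bx_2+cx_3+d_0+\varphi(u),\qquad |a|,|b|,|c|\le\tfrac12,$$
with $\varphi(u)=u+\mu_0\tanh u$. Replace $\varphi$ by an unknown function satisfying $1\le\varphi'(u)\le R\exp(|u|^\gamma)$. These plants lie in $\mathcal F(\sqrt3/2,0,R,\gamma)$, and they include the test plants used for Theorem 2. The critical exponents for (4) are therefore as follows.

| Measurements | Critical exponent |
|---|---|
| noisy $x_1$ | $2/5$ |
| noisy $x_1,x_2$ | $2/3$ |
| noisy $x_1,x_2,x_3$ | $2$ |
| exact $x_1,x_2,x_3$ | no restriction, by [5] |

If the slope of $\varphi$ has a known polynomial bound, the position sensor is enough. If it is only known to be at most $Re^{|u|}$, position and velocity sensors are not enough, and adding an acceleration sensor makes (4) achievable.

## 7 Conclusion

For nonaffine stochastic systems that are Lipschitz in the state and strongly monotone in the input, we have found how fast the unknown input gain may grow if noisy sensors are to deliver the peak estimate of ideal extended PD control. The threshold is $\exp(|u|^{\gamma^*})$ with $\gamma^*=2/(2(n-q)-1)$, for every relative degree and every number of inputs. Below it, a pulse-modulated extended PD controller succeeds. Above it, no feedback law does. The endpoint $\gamma=\gamma^*$, the threshold for boundedness alone, and the effect of limited input bandwidth remain open.

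## Appendix

**Lemma 1.** Let $p\ge2$ and $T\le1$. Let $x(0)$ be deterministic and $u$ be bounded and adapted. With $x^*=\sup_{t\le T}|x(t)|$ and the notation of (5),
$$\|x^*\|_p\le C\Big(|x(0)|+\sqrt T\,b+\big\|\sup_{t\le T}|J|\big\|_p\Big).$$
On every subinterval of length $\theta$,
$$\|\operatorname{osc}\mu\|_p\le C\sqrt\theta\,(\|x^*\|_p+b).$$
The constant $C$ depends only on $p,n,d,L,M$.

*Proof.* The second bound follows from the BDG inequality and the bounds on the integrands of $\mu$. Put $F(t)=\|\sup_{s\le t}|x(s)|\|_p$, which is finite. The same inequality gives
$$F(t)\le|x(0)|+\|\sup|J|\|_p+C\Big(\int_0^t(F+b)^2ds\Big)^{1/2}.$$
Square this and apply Gronwall's inequality. ∎

The next lemma shows that dither gives even an exponentially steep actuator a moderate relative slope.

**Lemma 2.** Let $\phi$ be as in Section 3. Let $U,N\ge1$ and suppose $|\phi|\le2^N$ on $\{|u|\le U+1\}$. Define the probability density $\pi(z)=c_N(1-2|z|)_+^N$ and
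$$\bar\phi(v)=\int\phi(v+z)\pi(z)\,dz.$$
Then $\bar\phi$ is monotone, and each $y\in\mathbb R^d$ has a preimage of norm at most $|y|+eR$. Moreover,
$$\|\nabla\bar\phi(v)\|\le C(d,R)\,UN^{d+1}\big(1+|\bar\phi(v)|\big),\qquad |v|\le U.$$

*Proof.* By Assumption 2, $\phi$ is strongly monotone with modulus one, and so is $\bar\phi$. A continuous strongly monotone map is onto [16]. Assumption 3 gives $|\phi|\le eR$ on the unit ball, so $|\bar\phi(0)|\le eR$. This proves the bound on preimages.

Since $(1-2|z|)^N\ge1/2$ for $|z|\le1/(4N)$, we have $c_N\le CN^d$. For $|z|\le1/4$ we have $|\nabla\pi|\le4N\pi$, and elsewhere $|\nabla\pi|\le4Nc_N2^{-N}$. Therefore
$$\|\nabla\bar\phi(v)\|\le4N\int|\phi(v+z)|\pi(z)\,dz+CN^{d+1}.$$

Let $u=v+z$ with $|z|\le1/2$, and let $\hat e$ be a unit vector with $\langle\phi(u),\hat e\rangle=|\phi(u)|$. From $\langle\phi(u)-\phi(\hat e),u-\hat e\rangle\ge0$ we get
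$$\langle\phi(u),u\rangle\ge|\phi(u)|-eR(U+2).$$
Hence $\langle\phi(u),v\rangle\ge\frac12|\phi(u)|-eR(U+2)$. Integrating against $\pi$ gives
$$\int|\phi(v+z)|\pi(z)\,dz\le2U|\bar\phi(v)|+2eR(U+2),$$
which completes the proof. ∎

The search below needs directions only to a fixed accuracy, however badly conditioned the map is.

**Lemma 3.** Let $G:\mathbb R^d\to\mathbb R^d$ be continuous and monotone, with a zero $v_0\in[-\ell_0/4,\ell_0/4]^d$. Put
$$\mathcal B_0=[-\ell_0/2,\ell_0/2]^d,\qquad \Gamma=G/|G|,\qquad \eta=(5d\,24^d)^{-1}.$$
A query at $v\in\mathcal B_0$ is either accepted or answered by a vector $\widehat\Gamma$. Suppose that whenever it is not accepted:

- $G\ne0$ at all $v'\in\mathcal B_0$ with $|v'-v|_\infty\le\delta_0$, and $|\Gamma(v')-\Gamma(v)|\le\eta$ at these points;
- $|\widehat\Gamma-\Gamma(v)|\le\eta$.

Then a deterministic search, depending only on $d,\ell_0,\delta_0$, obtains an acceptance within $C_d\Lambda^d$ queries, where $\Lambda=1+\log_+(\ell_0/\delta_0)$. For arbitrary answers, it still queries only points of $\mathcal B_0$ and stops within this bound.

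*Proof.* Assume that no query is accepted, and put $\epsilon_k=24^kd\eta$. We prove the following claim by induction on $k$.

*Let $\mathcal B\subset\mathcal B_0$ be an axis-parallel box with at most $k$ sides of positive length, the longest being $\ell$. With $C_d\Lambda^k$ queries one can find a queried point $v\in\mathcal B$ such that*

$$\langle\Gamma(v),v-v'\rangle\le\epsilon_k\ell\qquad\text{for all }v'\in\mathcal B.\tag{18}$$

If $\mathcal B$ is a point, query it. Otherwise put $\epsilon=\epsilon_{k-1}$. By the Hartman–Stampacchia theorem [16], there is $v_*\in\mathcal B$ with $\langle G(v_*),v'-v_*\rangle\ge0$ for all $v'\in\mathcal B$. Monotonicity then gives

$$\langle G(v),v-v_*\rangle\ge0\qquad\text{for all }v\in\mathcal B.\tag{19}$$

We maintain a box $\mathcal B'\subset\mathcal B$ containing $v_*$, starting from $\mathcal B$. Let its longest side have length $\ell'$ and direction $i$.

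If $\ell'\le\min\{\delta_0,\eta\ell\}$, query the centre $v$ of $\mathcal B'$. Since $\langle\Gamma(v_*),v_*-v'\rangle\le0$,
$$\langle\Gamma(v),v-v'\rangle\le|v-v_*|+|\Gamma(v)-\Gamma(v_*)|\,|v_*-v'|\le2\sqrt d\,\eta\ell,$$
and (18) holds.

Otherwise let $\mathcal B''$ be the box of points of $\mathcal B$ within maximum-norm distance $\ell'$ of $\mathcal B'$. Intersect it with the hyperplane that bisects side $i$ of $\mathcal B'$. This section has at most $k-1$ sides of positive length, each at most $3\ell'$. The induction hypothesis provides a point $v$ in it. Projecting onto the section gives

$$\langle\Gamma(v),v-v'\rangle\le3\epsilon\ell'+\Gamma^i(v)\,(v-v')^i\qquad\text{for all }v'\in\mathcal B''.\tag{20}$$

*Case 1: $|\widehat\Gamma^i|\ge13\epsilon$.* Then $\Gamma^i(v)$ has the same sign as $\widehat\Gamma^i$ and modulus at least $12\epsilon$. By (19) and (20),
$$\operatorname{sgn}(\widehat\Gamma^i)\,(v_*-v)^i\le\ell'/4.$$
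Remove the corresponding outer quarter of $\mathcal B'$ and repeat.

*Case 2: $|\widehat\Gamma^i|<13\epsilon$.* The right side of (20) is at most $3\epsilon\ell'+14\epsilon\cdot\frac32\ell'=24\epsilon\ell'$. Let $v'\in\mathcal B$ and $\theta=\ell'/\ell$. The point $v''=v_*+\theta(v'-v_*)$ lies in $\mathcal B''$. By (19),
$$\theta\langle\Gamma(v),v-v'\rangle\le\langle\Gamma(v),v-v''\rangle\le24\epsilon\ell'.$$
This is (18), and we stop.

Case 1 shortens the longest side by the factor $3/4$, so it occurs at most $C_d\Lambda$ times, whatever the answers. The claim follows.

Finally, take $k=d$, $\mathcal B=\mathcal B_0$ and $v'=v_0-\frac{\ell_0}4\Gamma(v)\in\mathcal B_0$. Monotonicity gives $\langle\Gamma(v),v-v'\rangle\ge\ell_0/4$, whereas (18) gives at most $\ell_0/5$. So some query must have been accepted. ∎

**Lemma 4.** Let two test plants $\omega,\hat\omega$ have solutions under the same feedback law and initial state. Let $\theta$ be a bounded stopping time of the path $(Y,B,\xi)$, and let $E$ be an event determined by the path up to $\theta$. Suppose that on $E$
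$$\sum_{i\le q+1}\int_0^\theta|x_i^{\hat\omega}-x_i^\omega|^2dt<r^2S.$$
Then $\mathbf P^{\hat\omega}(E)\ge e^{-S}\,\mathbf P^\omega(E)^2$.

*Proof.* Extend the state functionals by zero after any time at which $u$ ceases to be bounded. Let $\theta_k$ be the minimum of $\theta$, the first time the displayed energy reaches $r^2S$, and the first time $\int_0^t(|x^\omega|^2+|x^{\hat\omega}|^2)ds$ reaches $k$.

Novikov's condition holds up to $\theta_k$. By Girsanov's theorem [18], both laws, restricted to the path up to $\theta_k$, are equivalent to the law under which $Y/r$ is a Brownian motion independent of $(B,\xi)$. Dividing the two densities gives
$$\frac{d\mathbf P^\omega}{d\mathbf P^{\hat\omega}}=\exp\big(\mathcal M_{\theta_k}-\tfrac12\langle\mathcal M\rangle_{\theta_k}\big),$$
where $\mathcal M$ is a continuous $\mathbf P^{\hat\omega}$-martingale with $\langle\mathcal M\rangle_{\theta_k}\le S$. The second moment of this density is at most $e^S$.

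Apply the Cauchy–Schwarz inequality to $E\cap\{\theta_k=\theta\}$. As $k\to\infty$, these events increase to $E$ almost surely under both laws. ∎
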